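\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Convergence Proof for Low-Rank ADMM Splitting\\ in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems that Han et al.\ state for their low-rank ADMM for semidefinite programming. The iterates converge to a KKT point, an $\epsilon$-KKT point is reached in $\mathcal O(1/\epsilon)$ iterations, and the rate is determined by the \L{}ojasiewicz exponent. The main observation is that each step controls the gradient at the point where it \emph{starts}. All the conclusions then follow from two telescoping integrals, which replace the two abstract convergence theorems and the tail-sum recursion of the original analysis. We also show that the original descent lemma fails at the first iteration, and we close this gap without strengthening any assumption or parameter condition.
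\end{abstract}

\noindent{\bf Keywords:} semidefinite programming, alternating direction method of multipliers, low-rank factorization, \L{}ojasiewicz inequality

\section{Introduction}
We are concerned with a first-order method for the semidefinite program (SDP)
\begin{equation}\label{prob:SDP}
\min_{X\in\mathbb S^n}\ f(X)\quad\text{s.t.}\quad \cA(X)=b,\quad X\succeq0.
\end{equation}
Here $f$ is smooth and convex, and $\cA(X)=(\langle A_i,X\rangle)_{i=1}^m$ for symmetric matrices $A_1,\dots,A_m$.

For large $n$, a common strategy is to substitute $X=UU^\top$ with $U\in\R^{n\times r}$ \citep{bm}. \citet{cg} use a bilinear factorization for diagonally constrained problems and apply the alternating direction method of multipliers (ADMM). \citet{han} treat general constraints by writing $X=UV^\top$ and penalizing $U-V$. Their method, LRADMM, is the core of the solver LoRADS. Their main theoretical results, Theorems~2 and~3, assert convergence of the whole sequence, an $\mathcal O(1/\epsilon)$ complexity bound, and rates for every \L{}ojasiewicz exponent.\footnote{The numbering, and our comments on the proofs, refer to the arXiv version. We have not checked the proofs in the supplement to the journal version.}

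Analyses of nonconvex ADMM usually bound the dual step by the primal steps in order to obtain descent \citep{hlr}. This has been done for multiaffine constraints by \citet{ggc} and for nonlinear constraints by \citet{en}. \citet{han} take the same route. They then bound the gradient at the end of each step and invoke \citet[Theorem~2.9]{abs} for convergence. For the rates, they carry out a further length estimate that couples consecutive steps. This gives a nonlinear recursion for tail sums, which they resolve by appealing to \citet[Theorem~2]{ab}.

This paper makes two contributions. First, we remove everything that follows the descent inequality in this chain. Each partial gradient of the augmented Lagrangian is known exactly at some point visited during a step. Lipschitz continuity therefore bounds the full gradient at the start of the step by the length of that step. Convergence, complexity and all the rates then follow from a single display, \eqref{eq:integrals} below.

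Second, we complete the proof that the iterates are bounded. Lemma~1 of \citet{han} applies a subproblem optimality condition to the initial point, which need not satisfy it, and Example~\ref{ex} shows that the lemma is false as stated. For a somewhat larger penalty parameter, a few lines repair it (Remark~\ref{rem}). To obtain the theorems with exactly the stated parameters, we add a continuity argument (Lemma~\ref{lem:barrier} and Proposition~\ref{prop:bounded}). This is the only place where our proof uses tools that the original does not.

The closest analysis besides \citet{han} is that of \citet{xw}, for a proximal augmented Lagrangian method. They also assume a constraint qualification on a compact level set, and they absorb the first iteration by enlarging that set. Lemma~\ref{lem:mult}, Proposition~\ref{prop:descent} and Remark~\ref{rem} are condensed forms of arguments in these two papers. See \citet{ldww} for another analysis that keeps the iterates in a region of regularity. Bounding the gradient at the start of a sweep is familiar from block coordinate descent \citep{bt}, and it leads to the strong descent condition of \citet{ama}. The two integrals are also known: they appear in \citet[Theorem~5 of the arXiv version]{fgp}; see also \citet{bmmn}. What we add is the observation that they apply to LRADMM, together with the boundedness argument. The latter borrows the envelope of \citet{moreau} and, as a proof device only, the bounded multipliers of safeguarded methods \citep{abms}. No result of these papers is assumed.

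Section~\ref{sec:admm} recalls the method, Section~\ref{sec:conv} states the results, and Section~\ref{sec:concl} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notations.} The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or tuple and the Frobenius norm of a matrix. We write $x=(U,V)$ and $z=(U,V,\lambda)$. We set $\cA^*(\lambda)=\sum_i\lambda_iA_i$ and $s_A=\sum_i\norm{A_i}^2$, so that $\norm{\cA^*(\lambda)}\le\sqrt{s_A}\norm\lambda$.

\section{The Bilinear Formulation and the ADMM Approach}\label{sec:admm}

\subsection{The Penalized Problem}
For $\gamma>0$, the problem solved by LRADMM is
\begin{equation}\label{prob:pen}
\min_{U,V\in\R^{n\times r}}\ F(x):=f(UV^\top)+\frac\gamma2\norm{U-V}^2\quad\text{s.t.}\quad h(x):=\cA(UV^\top)-b=0.
\end{equation}

\begin{assumption}\label{as:f}
The function $f$ is convex and differentiable on $\R^{n\times n}$, it satisfies $f(X)=f(X^\top)$, and $\nabla f$ is Lipschitz continuous on bounded sets.
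\end{assumption}

\citet{han} also assume that $\nabla^2f$ is locally Lipschitz and that a KKT point exists. We need neither. The Lagrangian and the augmented Lagrangian of \eqref{prob:pen} are
\[
\cL(x,\lambda)=F(x)+\langle\lambda,h(x)\rangle,\qquad \cL_\rho(x,\lambda)=\cL(x,\lambda)+\frac\rho2\norm{h(x)}^2.
\]
Both are invariant under the exchange of $U$ and $V$, and both are $\gamma$-strongly convex in each of these blocks. Moreover,
\begin{equation}\label{eq:grad}
\nabla_V\cL(x,\lambda)=\big(\nabla f(VU^\top)+\cA^*(\lambda)\big)U+\gamma(V-U).
\end{equation}

\begin{definition}
A point $z$ is an $\epsilon$-KKT point of \eqref{prob:pen} if $\nabla_U\cL(z)$, $\nabla_V\cL(z)$ and $\nabla_\lambda\cL(z)=h(x)$ all have norm at most $\epsilon$. It is a KKT point if they vanish, or equivalently if $\nabla\cL_\rho(z)=0$.
\end{definition}

\subsection{The ADMM Approach}
Starting from $z^0$, LRADMM performs the updates
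\begin{equation}\label{alg}
\begin{aligned}
U^{k+1}&=\argmin_U\cL_\rho(U,V^k,\lambda^k),\\
V^{k+1}&=\argmin_V\cL_\rho(U^{k+1},V,\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\rho\,h(x^{k+1}).
\end{aligned}
\end{equation}
The last two updates imply
\begin{equation}\label{eq:stat}
\nabla_V\cL(x^k,\lambda^k)=0\qquad(k\ge1).
\end{equation}
Put $x^{k+1/2}=(U^{k+1},V^k)$ and $\Phi_k(x)=\cL_\rho(x,\lambda^k)+\frac\gamma2\norm{x-x^k}^2$. Strong convexity of the two subproblems gives
\begin{equation}\label{eq:primal}
\Phi_k(x^{k+1})\le\Phi_k(x^{k+1/2})\le\Phi_k(x^k)=\cL_\rho(z^k)\qquad(k\ge0).
\end{equation}

\section{Convergence Analysis of LRADMM}\label{sec:conv}
We show that $\cL_\rho$ decreases while the iterates lie in a certain region, that they never leave this region, and that they converge.

\subsection{Descent Property of LRADMM}
The following conditions are those of \citet{han}.

\begin{assumption}\label{as:compact}
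For some $\rho_0>0$, each of the sets
\[
S_\beta=\Big\{x: f(UV^\top)+\frac{\rho_0}2\norm{U-V}^2+\frac{\rho_0}2\norm{h(x)}^2\le\beta\Big\},\qquad\beta\in\R,
\]
is compact or empty.
\end{assumption}

The initial point is required to satisfy
\begin{equation}\label{eq:init}
\cL_\rho(z^0)+\frac1\rho\norm{\lambda^0}^2\le\beta^0<\hat\beta
\end{equation}
for given constants $\beta^0$ and $\hat\beta$. Fix $\delta>0$ such that $\norm U,\norm V\le\delta$ on $S_{\hat\beta}$. On the ball $\norm X\le\delta^2$, let $\nabla f$ be bounded by $L_f$ and be $L$-Lipschitz.

\begin{assumption}[Linear independence]\label{as:licq}
There is $\eta>0$ such that every $(U,V)\in S_{\hat\beta}$ satisfies
\begin{equation}\label{eq:licq}
\norm{\cA^*(\nu)U}\ge\eta\norm\nu\qquad\text{for all }\nu\in\R^m.
\end{equation}
\end{assumption}

Define
\[
M=\frac{L_f\delta+2\gamma\delta}{\eta},\qquad a=L\delta^2+L_f+\gamma+M\sqrt{s_A},\qquad c_1=\frac{2a^2}{\eta^2}.
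\]
The parameters are required to satisfy
\begin{equation}\label{eq:par}
\gamma>\rho_0,\qquad \rho>\max\Big\{2\rho_0,\ \frac{2c_1}\gamma,\ \frac{M^2}{\hat\beta-\beta^0}\Big\}.
\end{equation}
The original condition also lists a term $2c_2/\gamma$ with $c_2\le c_1$, so the two conditions are equivalent. \emph{Assumptions~\ref{as:f}--\ref{as:licq}, \eqref{eq:init} and \eqref{eq:par} are in force from now on.}

The constants above remain valid beyond $S_{\hat\beta}$, on the region
\[
\cR=\big\{(U,V):\ \norm U\le\delta,\ \ \norm U+\norm V\le2\delta,\ \ U\text{ satisfies }\eqref{eq:licq}\big\}\supseteq S_{\hat\beta}.
\]

\begin{lemma}\label{lem:mult}
Let $x,x'\in\cR$ and $\lambda,\nu\in\R^m$. Then
\begin{equation}\label{eq:size}
\eta\norm\lambda\le\norm{\nabla_V\cL(x,\lambda)}+L_f\delta+\gamma(\norm U+\norm V).
\end{equation}
If $\nabla_V\cL(x,\lambda)=0$, then $\norm\lambda\le M$ and
\begin{equation}\label{eq:diff}
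\eta\norm{\nu-\lambda}\le\norm{\nabla_V\cL(x',\nu)}+a(\norm{U'-U}+\norm{V'-V}).
\end{equation}
\end{lemma}

Applied to consecutive iterates, the lemma shows that the dual update increases $\cL_\rho$ by less than the primal updates decrease it.

\begin{proposition}\label{prop:descent}
Let $\kappa=(\frac\gamma2-\frac{c_1}\rho)/(1+c_1)>0$. If $k\ge1$ and $x^k,x^{k+1}\in\cR$, then
\[
\cL_\rho(z^{k+1})+\kappa\norm{z^{k+1}-z^k}^2\le\Phi_k(x^{k+1})\le\cL_\rho(z^k).
\]
\end{proposition}

The restriction to $k\ge1$ cannot be dropped.

\begin{example}\label{ex}
Take $n=r=m=1$, $f(X)=X$, $A_1=b=1$, $\rho_0=8$, $\gamma=9$, $\beta^0=1$ and $\hat\beta=2$. The level sets are compact and $S_2$ has no point with $U=0$, so the assumptions hold. For any $\rho$ satisfying \eqref{eq:par}, let $\lambda^0=0$ and $U^0=V^0=\sqrt{1-1/\rho}$. Then $x^0$ minimizes
\[
\cL_\rho(x,0)=1+h(x)+\tfrac\rho2h(x)^2+\tfrac\gamma2(U-V)^2,
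\]
with value $1-\frac1{2\rho}$. Hence \eqref{eq:init} holds and $x^1=x^0$. However, $\lambda^1=-1$ and $\cL_\rho(z^1)=1+\frac1{2\rho}>\beta^0$. This contradicts parts (i), (iii) and (iv) of Lemma~1 in \citet{han}.
\end{example}

\subsection{Boundedness of the Iterates}
Let $P(x)=F(x)+\frac\rho4\norm{h(x)}^2$. By \eqref{eq:par}, $P(x)\le\hat\beta$ implies $x\in S_{\hat\beta}$. Since $|\langle\lambda,h\rangle|\le\frac\rho4\norm h^2+\frac1\rho\norm\lambda^2$, we have
\begin{equation}\label{eq:young}
\cL(x,\lambda)-\frac1\rho\norm\lambda^2\le P(x)\le\cL_\rho(x,\lambda)+\frac1\rho\norm\lambda^2.
\end{equation}
Together with \eqref{eq:primal} and \eqref{eq:init}, this yields
\begin{equation}\label{eq:first}
P(x^1)\le\beta^0.
\end{equation}

\begin{remark}\label{rem}
Suppose in addition that $\rho(\hat\beta-\beta^0)\ge2M(M+\norm{\lambda^0})$. As $x^1\in S_{\hat\beta}$, we have $\norm{\lambda^1}\le M$, and so
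\[
\cL_\rho(z^1)\le\beta^0+\tfrac1\rho\big(\norm{\lambda^1-\lambda^0}^2-\norm{\lambda^0}^2\big)\le\hat\beta-M^2/\rho.
\]
If $k\ge1$, $x^k\in S_{\hat\beta}$ and $\cL_\rho(z^k)\le\hat\beta-M^2/\rho$, then $\norm{\lambda^k}\le M$, and \eqref{eq:primal} and \eqref{eq:young} give $P(x^{k+1})\le\hat\beta$. Proposition~\ref{prop:descent} then gives $\cL_\rho(z^{k+1})\le\cL_\rho(z^k)$. By induction, $x^k\in S_{\hat\beta}$ for all $k\ge1$. For such $\rho$, the rest of this subsection can be skipped.
\end{remark}

Under \eqref{eq:par} alone, there is no margin $M^2/\rho$ to spare. We therefore track the partial Moreau envelope
\[
Q(x)=\min_W\Big\{P(U,W)+\frac\gamma2\norm{W-V}^2\Big\}\le P(x).
\]
The minimizer satisfies $P(U,W)\le P(x)$, so it stays bounded when $x$ does. Hence $Q$ is continuous. We compare $Q$ with
\begin{align}
\Psi_k(x)&=\max_{\norm\nu\le M}\Big\{\cL(x,\nu)-\frac1{2\rho}\norm{\nu-\lambda^k}^2\Big\}+\frac\gamma2\norm{x-x^k}^2\label{eq:psi1}\\
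&=\Phi_k(x)-\frac1{2\rho}\min_{\norm\nu\le M}\norm{\lambda^k+\rho h(x)-\nu}^2.\label{eq:psi2}
\end{align}
The two forms agree by completing the square. The first shows that $\Psi_k$ is convex in each block, and the second shows that $\Psi_k\le\Phi_k$.

\begin{lemma}\label{lem:barrier}
Let $\Omega=\{x:Q(x)\le\hat\beta\}$.
\begin{itemize}
\item[(i)] $\Omega\subseteq\cR$.
\item[(ii)] Let $k\ge1$ and $x^k\in\Omega$. Suppose that $y$ and $y'$ differ in at most one block and that $\Psi_k(y),\Psi_k(y')<\hat\beta$. If $y\in\Omega$, then $y'\in\Omega$.
\end{itemize}
\end{lemma}

LRADMM changes one block at a time, so part (ii) carries membership in $\Omega$ along the iteration.

\begin{proposition}\label{prop:bounded}
For all $k\ge1$, we have $x^k\in\cR$ and $\norm{\lambda^k}\le M$.
\end{proposition}

\subsection{Convergence and Convergence Rate of ADMM}

\begin{assumption}[\L{}ojasiewicz inequality]\label{as:loj}
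There are $\alpha\in[0,1)$ and $c,\delta_c>0$ such that, with the convention $0^0=0$,
\[
|\cL_\rho(z)-\cL_\rho(\bar z)|^\alpha\le c\norm{\nabla\cL_\rho(z)}
\]
whenever $\bar z$ is a KKT point of \eqref{prob:pen} and $\norm{z-\bar z}\le\delta_c$.
\end{assumption}

The next two statements contain Theorems~2 and~3 of \citet{han}.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:f}--\ref{as:loj}, \eqref{eq:init} and \eqref{eq:par}, the sequence $\{z^k\}$ converges to a KKT point $\bar z$ of \eqref{prob:pen}. Moreover, all but $\mathcal O(1/\epsilon)$ of the iterates are $\epsilon$-KKT points. In particular, one is reached within $\mathcal O(1/\epsilon)$ iterations.
\end{theorem}

\begin{theorem}\label{thm:rate}
Under the same hypotheses, there are $k_0\ge1$, $\xi>0$ and $q\in(0,1)$ for which the following hold.
\begin{itemize}
\item[(i)] If $\alpha<\frac12$, then $z^k=\bar z$ for all large $k$.
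\item[(ii)] If $\alpha\le\frac12$, then $\norm{z^k-\bar z}\le\xi q^{k-k_0}$ for all $k>k_0$.
\item[(iii)] If $\alpha>\frac12$, then $\norm{z^k-\bar z}\le\xi(k-k_0)^{-\frac{1-\alpha}{2\alpha-1}}$ for all $k>k_0$.
\end{itemize}
\end{theorem}

Since $\bar z$ is a KKT point, the same bounds hold for the distance to the set of KKT points. As in the original statements, the constants may depend on the problem, the parameters and the initial point.

\section{Conclusion}\label{sec:concl}
The convergence theorems for LRADMM hold under their stated hypotheses, although the augmented Lagrangian can increase in the first iteration. Once the iterates are known to be bounded, the proof needs only the descent inequality, the gradient bound at the start of a step, and two integrals. We have used exact subproblem solutions and a fixed $\rho$. The inexact solves and the increasing penalty used in the LoRADS implementation are not covered.

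\begin{thebibliography}{99}\small
\bibitem[Absil et al.(2005)]{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem[Andreani et al.(2007)]{abms} R. Andreani, E. G. Birgin, J. M. Mart\'inez and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. \emph{SIAM J. Optim.}, 18:1286--1309, 2007.
\bibitem[Attouch and Bolte(2009)]{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem[Attouch et al.(2013)]{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem[Beck and Tetruashvili(2013)]{bt} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23:2037--2060, 2013.
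\bibitem[Bento et al.(2024)]{bmmn} G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov. Convergence of descent optimization algorithms under Polyak-\L{}ojasiewicz-Kurdyka conditions. arXiv:2407.00812, 2024.
\bibitem[Burer and Monteiro(2003)]{bm} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95:329--357, 2003.
\bibitem[Chen and Goulart(2023)]{cg} Y. Chen and P. Goulart. Burer-Monteiro ADMM for large-scale SDPs. Preprint, 2023.
\bibitem[El Bourkhissi and Necoara(2025)]{en} L. El Bourkhissi and I. Necoara. Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01060, 2025.
\bibitem[Frankel et al.(2015)]{fgp} P. Frankel, G. Garrigos and J. Peypouquet. Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.}, 165:874--900, 2015. arXiv:1405.1357.
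\bibitem[Gao et al.(2020)]{ggc} W. Gao, D. Goldfarb and F. E. Curtis. ADMM for multiaffine constrained optimization. \emph{Optim. Methods Softw.}, 35:257--303, 2020.
\bibitem[Han et al.(2024)]{han} Q. Han, C. Li, Z. Lin, C. Chen, Q. Deng, D. Ge, H. Liu and Y. Ye. A low-rank ADMM splitting approach for semidefinite programming. arXiv:2403.09133, 2024. Journal version: \emph{INFORMS J. Comput.}, doi:10.1287/ijoc.2024.0701.
\bibitem[Hong et al.(2016)]{hlr} M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.}, 26:337--364, 2016.
\bibitem[Liu et al.(2026)]{ldww} B. Liu, K. Deng, Z. Wang and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
\bibitem[Moreau(1965)]{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.
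\bibitem[Xie and Wright(2021)]{xw} Y. Xie and S. J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. \emph{J. Sci. Comput.}, 86, 2021. arXiv:1908.00131.
\end{thebibliography}

\appendix
\section{Complete Theoretical Analysis}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mult}}
\begin{proof}
On $\cR$ we have $\norm U\norm V\le\delta^2$, so the constants $L_f$ and $L$ apply at $VU^\top$. Thus \eqref{eq:size} follows from \eqref{eq:grad} and \eqref{eq:licq}.

Now let $\nabla_V\cL(x,\lambda)=0$, so that $\norm\lambda\le M$ by \eqref{eq:size}. Put $D=U'-U$, $E=V'-V$, $G=\nabla f(VU^\top)$ and $G'=\nabla f(V'(U')^\top)$. Subtracting two instances of \eqref{eq:grad} gives
\[
\nabla_V\cL(x',\nu)=\cA^*(\nu-\lambda)U'+(G'-G)U'+(G+\cA^*(\lambda))D+\gamma(E-D).
\]
The first term on the right has norm at least $\eta\norm{\nu-\lambda}$. Since $V'(U')^\top-VU^\top=V'D^\top+EU^\top$, the second has norm at most $L\delta^2(\norm D+\norm E)$. The last two together have norm at most $(L_f+M\sqrt{s_A}+\gamma)(\norm D+\norm E)$. This proves \eqref{eq:diff}.
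\end{proof}

\subsection{Proof of Proposition~\ref{prop:descent}}
\begin{proof}
By \eqref{eq:stat} and \eqref{eq:diff}, $\norm{\lambda^{k+1}-\lambda^k}^2\le c_1\norm{x^{k+1}-x^k}^2$. Hence
\[
\Phi_k(x^{k+1})-\cL_\rho(z^{k+1})=\frac\gamma2\norm{x^{k+1}-x^k}^2-\frac1\rho\norm{\lambda^{k+1}-\lambda^k}^2\ge\kappa\norm{z^{k+1}-z^k}^2.
\]
The remaining inequality is \eqref{eq:primal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}
\begin{proof}
Let $x\in\Omega$, let $W$ attain the minimum defining $Q(x)$, and put $t=\norm{W-V}$. Both $(U,W)$ and $(W,U)$ lie in $S_{\hat\beta}$. So $U$ and $W$ have norm at most $\delta$ and satisfy \eqref{eq:licq}. In particular, they are nonzero.

(i) For $\tau>0$, let $u=\norm U/\tau$ and $w=\tau\norm W$. As $\tau$ varies, $w-u$ takes every real value. Choose $\tau$ such that
\[
w-u=\sqrt{(\norm W-\norm U)^2+t^2}.
\]
Since $uw=\norm U\norm W$, we get $u^2+w^2=\norm U^2+\norm W^2+t^2$. Replacing $(U,W)$ by $(U/\tau,\tau W)$ therefore increases $\norm{U-W}^2$ by $t^2$, and it leaves $UW^\top$ unchanged. Thus $P(U/\tau,\tau W)=Q(x)\le\hat\beta$, which forces $w\le\delta$. It follows that
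\begin{equation}\label{eq:scale}
\norm U+\norm W+t\le(w+u)+(w-u)\le2\delta.
\end{equation}
As $\norm V\le\norm W+t$, we conclude that $x\in\cR$.

(ii) We first show that $Q(x)\le\Psi_k(x)$. With $\nu=\frac\rho2h(U,W)$, the optimality condition for $W$ reads
\[
\nabla_V\cL(U,W,\nu)=\gamma(V-W).
\]
Hence $\norm\nu\le M$ by \eqref{eq:size} and \eqref{eq:scale}. Strong convexity and the inequality $\cL(U,W,\nu)\ge P(U,W)$ give
\begin{equation}\label{eq:b1}
\cL(x,\nu)\ge P(U,W)+\gamma t^2+\frac\gamma2t^2=Q(x)+\gamma t^2.
\end{equation}
Apply \eqref{eq:diff} to $(x^k,\lambda^k)$ and $((U,W),\nu)$. Since $\gamma\le a$,
\[
\eta\norm{\nu-\lambda^k}\le a\big(\norm{U-U^k}+\norm{V-V^k}+t+t\big).
\]
Squaring, and using the Cauchy--Schwarz inequality and $4a^2/\eta^2<\rho\gamma$, we obtain
\begin{equation}\label{eq:b2}
\frac1{2\rho}\norm{\nu-\lambda^k}^2\le\frac\gamma2\norm{x-x^k}^2+\gamma t^2.
\end{equation}
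Inserting this $\nu$ into \eqref{eq:psi1} and using \eqref{eq:b1} and \eqref{eq:b2} shows that $Q\le\Psi_k$ on $\Omega$.

By convexity, $\Psi_k<\hat\beta$ on the segment from $y$ to $y'$. So $Q$ cannot take the value $\hat\beta$ on this segment. Since $Q$ is continuous and $Q(y)\le\hat\beta$, we have $Q(y')<\hat\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}
\begin{proof}
By \eqref{eq:stat} and Lemmas~\ref{lem:mult} and~\ref{lem:barrier}(i), it suffices to prove for all $k\ge1$ that
\begin{equation}\label{eq:ind}
x^k,\ x^{k+1/2}\in\Omega\qquad\text{and}\qquad\Phi_k(x^{k+1/2})<\hat\beta.
\end{equation}

\emph{The case $k=1$.} By \eqref{eq:first}, $x^1$ belongs to $\Omega$ and to the interior of $S_{\hat\beta}$. Hence $\norm{V^1}<\delta$, and $V^1$ satisfies \eqref{eq:licq} by symmetry. By \eqref{eq:young} and \eqref{eq:par}, $\Psi_1(x^1)\le\beta^0+M^2/\rho<\hat\beta$.

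The function $g(U)=\Psi_1(U,V^1)-\frac\gamma2\norm{U-U^1}^2$ is $\gamma$-strongly convex by \eqref{eq:psi1}. Its minimizer $\widehat U$ therefore satisfies $\Psi_1(\widehat U,V^1)\le\Psi_1(x^1)<\hat\beta$. Lemma~\ref{lem:barrier} gives $(\widehat U,V^1)\in\Omega$ and $\norm{\widehat U}\le\delta$.

Let $\mu$ be the projection of $\lambda^1+\rho h(\widehat U,V^1)$ onto the ball $\norm\nu\le M$. Differentiating \eqref{eq:psi2} gives
\[
0=\nabla g(\widehat U)=\nabla_U\cL(\widehat U,V^1,\mu).
\]
Now \eqref{eq:size}, applied to the exchanged pair $(V^1,\widehat U)\in\cR$, yields $\norm\mu<M$. So the projection is inactive, that is, $\mu=\lambda^1+\rho h(\widehat U,V^1)$. The last display becomes $\nabla_U\cL_\rho(\widehat U,V^1,\lambda^1)=0$, which means $\widehat U=U^2$. Thus $x^{3/2}\in\Omega$, and $\Phi_1(x^{3/2})=\Psi_1(x^{3/2})<\hat\beta$ by \eqref{eq:psi2}.

\emph{From $k$ to $k+1$.} By \eqref{eq:primal} and \eqref{eq:ind}, $\Psi_k\le\Phi_k<\hat\beta$ at both $x^{k+1/2}$ and $x^{k+1}$. Lemma~\ref{lem:barrier} gives $x^{k+1}\in\Omega$. Then \eqref{eq:primal} and Proposition~\ref{prop:descent} give
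\[
\Phi_{k+1}(x^{k+3/2})\le\Phi_{k+1}(x^{k+1})=\cL_\rho(z^{k+1})\le\Phi_k(x^{k+1})<\hat\beta.
\]
Lemma~\ref{lem:barrier}, with index $k+1$, now gives $x^{k+3/2}\in\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
By Propositions~\ref{prop:descent} and~\ref{prop:bounded}, the sequence $\{z^k\}$ is bounded, and for $k\ge1$ the values $\cL_\rho(z^k)$ decrease to a finite limit $\cL^*$. Put $e_k=\cL_\rho(z^k)-\cL^*$ and $d_k=\norm{z^{k+1}-z^k}$. The updates \eqref{alg} say that
\[
\nabla_U\cL_\rho(x^{k+1/2},\lambda^k)=0,\qquad\nabla_V\cL_\rho(x^{k+1},\lambda^k)=0,\qquad\nabla_\lambda\cL_\rho(z^{k+1})=\frac{\lambda^{k+1}-\lambda^k}\rho.
\]
All three points lie within distance $d_k$ of $z^k$, and $\nabla\cL_\rho$ is Lipschitz on bounded sets. Hence, for some $\zeta>0$ and all $k\ge1$,
\begin{equation}\label{eq:two}
\norm{\nabla\cL_\rho(z^k)}\le\zeta d_k,\qquad \kappa d_k^2\le e_k-e_{k+1},
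\end{equation}
where the second inequality is Proposition~\ref{prop:descent}. In particular $d_k\to0$, and every cluster point is a KKT point at which $\cL_\rho$ equals $\cL^*$.

If $e_k=0$ for some $k\ge1$, then the sequence is constant from there on, and both theorems hold. So assume that $e_k>0$ for all $k\ge1$. From some index $k_0\ge1$ on, each $z^k$ lies within $\delta_c$ of a cluster point. Assumption~\ref{as:loj} and \eqref{eq:two} then give $e_k^\alpha\le Cd_k$ with $C=c\zeta$. Consequently,
\[
\frac\kappa C\,d_k\le\frac{e_k-e_{k+1}}{e_k^\alpha}\le\int_{e_{k+1}}^{e_k}\frac{ds}{s^\alpha},\qquad
\frac\kappa{C^2}\le\frac{e_k-e_{k+1}}{e_k^{2\alpha}}\le\int_{e_{k+1}}^{e_k}\frac{ds}{s^{2\alpha}}.
\]
Summing, we obtain for all $k\ge k_0$
\begin{equation}\label{eq:integrals}
\sum_{j\ge k}d_j\le\frac{C\,e_k^{1-\alpha}}{\kappa(1-\alpha)},\qquad\qquad
\frac{\kappa(k-k_0)}{C^2}\le\int_{e_k}^{e_{k_0}}\frac{ds}{s^{2\alpha}}.
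\end{equation}
The first inequality shows that $\{z^k\}$ has finite length. It therefore converges, and its limit $\bar z$ is a KKT point.

Finally, $\nabla\cL_\rho-\nabla\cL=\mathcal O(\norm h)$ on bounded sets, and $h=\nabla_\lambda\cL_\rho$. Thus $\norm{\nabla\cL(z^k)}=\mathcal O(d_k)$ by \eqref{eq:two}, and $\Sigma=\sum_k\norm{\nabla\cL(z^k)}$ is finite. At most $\Sigma/\epsilon$ terms of this series exceed $\epsilon$, and every other iterate is an $\epsilon$-KKT point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Unless the sequence is eventually constant, \eqref{eq:integrals} holds. For $\alpha<\frac12$ this is impossible, because the integral stays bounded as $k\to\infty$. This proves (i), and also (ii) for such $\alpha$. For $\alpha\ge\frac12$ and $k>k_0$, evaluating the integral gives
\[
e_k\le e_{k_0}\exp\Big(-\frac{\kappa(k-k_0)}{C^2}\Big)\quad\text{if }\alpha=\tfrac12,\qquad
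e_k\le\Big(\frac{(2\alpha-1)\kappa(k-k_0)}{C^2}\Big)^{-\frac1{2\alpha-1}}\quad\text{if }\alpha>\tfrac12.
\]
By the first inequality in \eqref{eq:integrals}, $\norm{z^k-\bar z}\le Ce_k^{1-\alpha}/(\kappa(1-\alpha))$. Parts (ii) and (iii) follow.
\end{proof}

\end{document}
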